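# Honest Histogram Ensembles with Convex Cells: The Optimal Rate for Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a plain average of histograms can converge when each histogram may have arbitrary convex cells, chosen from observations that it does not count. Over a Hölder ball of smoothness $s$ on $[0,1]^d$, $d\ge2$, the best $L_1$ risk of such honest ensembles is $n^{-\beta+o(1)}$, where
$$\beta=\min\Big\{\frac{s}{2s+d},\ \frac4{d+5}\Big\}.$$
They therefore reach the minimax exponent for every smoothness when $d\le3$, and exactly for $s\le 4d/(d-3)$ when $d\ge4$. No signed weights, boosting or local polynomial fits in the cells are used, and nothing is assumed about critical points or the boundary. The limiting rate $n^{-4/(d+5)}$ is the square of the limiting rate of a single honest histogram. Under the $L_\infty$-norm, in contrast, no honest ensemble can beat $n^{-2/(d+4)}$, whatever its cells.

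## 1 Introduction

Averaging is the simplest remedy for the roughness of a histogram. The average is still a density, and each of its members is still a table of counts. Averaged shifted histograms (Scott, 1985), histogram transforms (López-Rubio, 2014) and density forests all rest on this idea.

Let $X_1,\dots,X_n$ be independent with distribution $\mathrm P$ and density $f$ on $\mathcal X=[0,1]^d$. Given a partition $\pi$ and a nonempty index set $I$, the histogram is
$$f_{I,\pi}=\sum_{A\in\pi}\frac{\#\{i\in I:X_i\in A\}}{|I|\,\mu(A)}\,\mathbf 1_A ,$$
where $\mu$ is Lebesgue measure. Hang (2019) studied averages over randomly rotated, stretched and translated grids. He obtained the exponent $s/(2s+d)$ for smoothness $s\le2$ and showed that one such grid stops at $1/(d+2)$. In his experiments, partitions adapted to the data performed better, but his theory covers only partitions that ignore the data.

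This leaves open how much rotation, stretching and averaging can achieve when the data are allowed to guide them. We answer the question for honest members, that is, members whose partitions do not use the observations they count (Athey and Imbens, 2016; Wager and Athey, 2018). We allow all convex cells, which covers every histogram transform and every axis-parallel or oblique tree.

Our contributions are as follows. *(i)* We construct an equally weighted honest ensemble with $L_1$ risk $n^{-\beta+o(1)}$, uniformly over the Hölder ball. In every dimension it reaches the minimax exponent beyond smoothness four. *(ii)* We prove that no honest ensemble with convex cells has a better exponent, even if it is designed with knowledge of $f$. *(iii)* We prove that Hang's exponent $2/(d+4)$ is optimal under the $L_\infty$-norm among all honest ensembles.

The construction has three steps. First, the cube is dissected into simplices on which a pilot estimate is monotone. Second, each simplex is filled with thin convex cells that follow the level sets, and random shifts reduce their bias to fourth order. These cells are too small for their counts to be accurate. So, third, each member merges some neighbouring cells, with probabilities chosen so that the resulting bias cancels the sampling noise of other members.

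Section 2 describes the estimator. Section 3 states the results and compares them with earlier work. Section 4 gives the error analysis, Section 5 contains all proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

Throughout, $d\ge2$, $n$ is sufficiently large, and $\ell=\log n$. We write $a\lesssim a'$ if $a\le Ca'$, and $a\lessapprox a'$ if $a\le C\ell^Ca'$. Constants depend only on the fixed parameters, and also on $f$ in Theorems 4 and 6.

For $s=k+\alpha$ with $k\in\mathbb N_0$ and $\alpha\in(0,1]$, let $[G]_s$ be the $\alpha$-Hölder seminorm of $\nabla^kG$. Put $\|G\|_{C^s}=\max\{\|G\|_\infty,\dots,\|\nabla^kG\|_\infty,[G]_s\}$. For a fixed $c_L>1$, let $\mathcal F_s$ be the set of densities on $\mathcal X$ with $\|f\|_{C^s}\le c_L$.

Partitions are finite, have cells of positive volume, and are understood up to null sets. A *dissection* is a partition into simplices, which need not meet face to face. We write $\operatorname{osc}_AG=\sup_AG-\inf_AG$.

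### 2.2 Honest Histogram Ensembles

**Definition 1.** Let $\Theta$ be a random element independent of the data. An *honest ensemble* is an estimator
$$\hat f=\frac1T\sum_{t=1}^Tf_t,\qquad f_t=f_{I_t,\pi_t},$$
where $I_t$ is a function of $\Theta$, and $\pi_t$ is a function of $\Theta$ and $(X_i)_{i\notin I_t}$. It is *convex* if all cells of all $\pi_t$ are convex.

As in honest random forests, an observation counted by one member may help to choose the partition of another.

### 2.3 Construction of the Estimator

The geometric facts implicit in this description are proved in Lemma 11.

#### 2.3.1 Parameters and Pilot

If $s(d-3)>4d$, replace $s$ by $4d/(d-3)$ and enlarge $c_L$. Then $\beta=s/(2s+d)$ in all cases. Fix $r>4$ with $r\ge s$ and $r(d-3)\le4d$. Fix also $0<\gamma<2r/(2r+d)$ and $0<\iota<1/4$. These choices imply
$$\gamma<1,\qquad \gamma<\frac8{d+5},\qquad \frac{d\gamma}2<r(1-\gamma).\tag{1}$$
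Set
$$b=n^{-1/(2s+d)},\quad \varepsilon=n^{2\iota}b^s,\quad \sigma(v)=\frac{n^{2\iota}}{\sqrt{nv}},\quad \kappa=\ell^{-1/2},\quad V=2+\lceil1/\iota\rceil .$$

Split the sample into $V+1$ parts of size $\lfloor n/(V+1)\rfloor$. One part gives the pilot $\tilde f\in C^r$ of Lemma 7, which is used only to choose partitions. The other parts are the *folds*, with empirical measures $\mathrm D_1,\dots,\mathrm D_V$.

#### 2.3.2 Dissection into Monotone Simplices

Let $\Sigma_0=\{1\ge x_1\ge\dots\ge x_d\ge0\}$. For a simplex $\Sigma$, fix an affine bijection $\psi_\Sigma:\Sigma_0\to\Sigma$ and put
$$M_\Sigma=\operatorname{osc}_\Sigma\tilde f,\qquad L_\Sigma=[\tilde f\circ\psi_\Sigma]_r,\qquad \sigma_\Sigma=\sigma(\mu(\Sigma)).$$

**Definition 2.** Let $c_*>0$ be the constant of Lemma 9. A simplex $\Sigma$ is *monotone* if $M_\Sigma>0$, $c_*L_\Sigma\le M_\Sigma$, and its vertices can be ordered as $\mathsf v_0,\dots,\mathsf v_d$ so that
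$$\nabla\tilde f\cdot(\mathsf v_i-\mathsf v_{i-1})\ge c_*M_\Sigma\quad\text{on }\Sigma,\qquad i=1,\dots,d.$$

Start from the $d!$ copies of $\Sigma_0$ that tile $\mathcal X$. A simplex is *terminal* if it is monotone or if $M_\Sigma+L_\Sigma\le\sigma_\Sigma$. Any other simplex is dissected by Lemma 9, and the rule is repeated on its children.

A terminal simplex is *refined* if it is monotone and $M_\Sigma\ge\max\{\varepsilon,\sigma_\Sigma\}$. Every other terminal simplex is a cell of every member.

#### 2.3.3 Layered Partitions

Fix a refined simplex $\Sigma$. We use *local units*: identify $\Sigma$ with $\Sigma_0$, divide volumes by $\mu(\Sigma)$, densities by $M_\Sigma$, and masses by $M_\Sigma\mu(\Sigma)$. Put $F=\tilde f/M_\Sigma$ and $\varsigma=\sigma_\Sigma/M_\Sigma$. Let $h$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $h^4\ge\max\{\varepsilon/M_\Sigma,\varsigma^\gamma\}$. By (1) and the boundedness of the pilot,
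$$n^{-1/2}\lesssim\varepsilon/M_\Sigma\le h^4,\qquad \varsigma\le h^4,\qquad \varsigma^2\le h^{d+5}.\tag{2}$$

**Coordinates.** Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates and put $y_i=\log(\lambda_i/\lambda_{i-1})$. This identifies the interior of $\Sigma$ with $\mathbb R^d$. The sets $\{y_i=\text{const}\}$ are hyperplane sections of $\Sigma$, and the coordinate lines are straight segments in $\Sigma$. The words *convex*, *affine* and *hyperplane* always refer to $\Sigma$. Define
$$w=d!\prod_i\lambda_i,\qquad g=\sum_{i<l}\lambda_i\lambda_l,\qquad \delta=\ell h^2(g^2w)^{-1/3}.$$
The volume element is $w\,dy$. The function $g$ measures the slope of $F$ in $y$, and $\delta$ will be the thickness of a cell in $y$.

**Stacks.** For $j=1,\dots,d$, consider the band $\Omega_j=\{F(\mathsf v_{j-1})<F<F(\mathsf v_j)\}$. On it we use the horizontal coordinates $u=(y_i)_{i\ne j}$ and the level $z=F$.

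Draw $\omega$ uniformly from $[0,h)^d$. The grid $\omega+h\mathbb Z^d$ divides $u$-space into cubes of side $h$, whose preimages in $\Sigma$ are called *columns*. The grid $\omega+\mathbb Z^d$ divides $u$-space into unit cubes $U$.

The $y_j$-line over the centre of $U$ meets $\Omega_j$ in an interval of length at least a constant $c_0>0$. Cut it into intervals with lengths in $[c_0,2c_0]$. If $z_-<z_+$ are the values of $F$ at the ends of one of them, the set $\{u\in U,\ z_-<z<z_+\}$ is a *stack*. In a stack, $g,w,\delta$ denote the values at the midpoint of that interval. The stack is *active* if $\delta\le1/\ell$.

**Layers.** In an active stack, let $p=8(d-1)$ and let $J$ be the power of two with $1\le J\delta<2$. Draw $\omega'$ uniformly from $[0,p)$ and put
$$\Delta=\frac{z_+-z_-}{p(J+3)},\qquad z_l=z_-+(p+l+\omega')\Delta,\quad l=0,\dots,pJ.$$

For each $i\ne j$ there are two periodic ways to group all columns into *dominoes*, that is, pairs adjacent in direction $i$. A *type* consists of a direction $i$, one of these two groupings, and a sign. List the $4(d-1)$ types cyclically, and give level $l$ the type numbered $\lfloor l/2\rfloor$.

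Given a column and a level $l$, take the domino of that type which contains the column. Let $q$ be the point at level $z_l$ over the centre of the domino. Cut the column by the hyperplane
$$F_q=z_l\pm\frac{\kappa\Delta}{h}N_q,\qquad N_q=\frac{\lambda_i-\exp(y_i(q))\lambda_{i-1}}{\lambda_i(q)},\tag{3}$$
where $F_q$ is the affine function tangent to $F$ at $q$. This is the tangent plane of the level set, slightly tilted about the wall between the two columns.

The part of a column between cuts $l$ and $l+1$ is its cell in *layer* $l$. Its cells in layers $mp,\dots,mp+p-1$ form a *brick*, and its $J$ bricks form a *trunk*.

**Spare cells.** Cut $\Sigma$ into boxes by the hyperplanes $y_i\in\omega_i+h\mathbb Z$ with $|y_i|\le\ell^2$. Cut each box by the two end hyperplanes of every trunk that meets its interior. The pieces outside the trunks are the *spare cells*. Together with the cells of the trunks, they form a convex partition of $\Sigma$.

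#### 2.3.4 Random Merging

A *move* is a pair of cells in the same stack, of one of two kinds.

- A *vertical* move consists of two consecutive cells of a trunk.
- A *horizontal* move consists of the two cells of an even layer in a domino of that layer's type.

In both cases the union is convex. For a horizontal move this holds because both cells lie between the same two hyperplanes. The moves fall into three matchings: even vertical, odd vertical, and horizontal.

Direct each move from the cell $A'$ with the larger mean of $F$ to the other cell $A$. In the histogram of fold $k$, merging the pair transfers from $A'$ to $A$ the mass
$$a_k=\frac{\mu(A)\mu(A')}{\mu(A)+\mu(A')}\Big(\frac{\mathrm D_k(A')}{\mu(A')}-\frac{\mathrm D_k(A)}{\mu(A)}\Big).$$
The proof of Proposition 14 constructs a desired transfer $\varphi_k$ for each move. It depends only on $\mathrm D_k$, the pilot and the shifts $\omega,\omega'$. With indices modulo $V$, put
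$$\theta_k=\sum_{m=1}^{V-1}\frac{\varphi_{k-m}}{a_{k-m}}\prod_{i=1}^{m-1}\Big(1-\frac{a_{k-m+i}}{a_{k-m}}\Big).\tag{4}$$
We truncate $\theta_k$ to $[0,1]$, and set it to zero if a denominator vanishes. Note that $\theta_k$ does not depend on $\mathrm D_k$.

#### 2.3.5 Main Algorithm

**Algorithm 1.** Compute the pilot and the dissection. Then, independently for $t=1,\dots,T$:

1. Draw all shifts and form the layered partitions.
2. Draw a fold $k$ and one of the three matchings uniformly.
3. Merge each move of that matching with probability $\theta_k$.
4. Let $f_t$ be the histogram of fold $k$ on the resulting partition.

Output $\hat f=T^{-1}\sum_tf_t$. This is an honest convex ensemble.

## 3 Theoretical Results

### 3.1 Convergence Rates under the $L_1(\mu)$-Norm

Recall that $\beta=\min\{s/(2s+d),4/(d+5)\}$.

**Theorem 3.** For all $s>0$ and $\eta>0$, the parameters $r,\gamma,\iota$ can be chosen so that Algorithm 1 with any $T\ge n^\beta$ satisfies
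$$\sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_1\lesssim n^{-\beta+\eta}.$$

### 3.2 Lower Bounds under the $L_1(\mu)$-Norm

**Theorem 4.** Let $f\in C^2(\mathcal X)$ be a density whose Hessian is positive or negative definite at some point. Every honest convex ensemble satisfies
$$\mathbb E\|\hat f-f\|_1\gtrsim n^{-4/(d+5)}.$$
If $T=1$, the bound improves to $n^{-2/(d+5)}$. The constants depend only on $f$ and $d$.

Combining the two theorems gives our main result.

**Corollary 5.** For every $s>0$ and $d\ge2$,
$$\inf_{\hat f\ \mathrm{honest,\ convex}}\ \sup_{f\in\mathcal F_s}\mathbb E\|\hat f-f\|_1=n^{-\min\{\frac s{2s+d},\,\frac4{d+5}\}+o(1)}.$$

### 3.3 Lower Bound under the $L_\infty(\mu)$-Norm

**Theorem 6.** Let the density $f\in C^2(\mathcal X)$ attain its maximum at a unique point, which is interior and has negative definite Hessian. Every honest ensemble, with arbitrary measurable cells, satisfies
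$$\mathbb E\|\hat f-f\|_\infty\gtrsim n^{-2/(d+4)}.$$

### 3.4 Comments and Discussions

The minimax results we know for plain averages of histograms or trees stop at smoothness two. These include Hang (2019) for densities and, for regression, Arlot and Genuer (2014), Mourtada et al. (2020) and O'Reilly and Tran (2021). O'Reilly (2024) gains from oblique splits when the target depends on few linear features. Higher smoothness has been reached by changing the estimator. Cattaneo et al. (2023) combine forests with signed jackknife weights, and Randrianarisoa (2020) uses a Bayesian posterior in one dimension. Theorem 3 changes only the partitions. In dimension five, for example, it raises the exponent for smooth densities from $2/9$ to $2/5$.

For lower bounds, Tan et al. (2021) treat a single honest axis-parallel regression tree, and Mahler (2026) treats averages of trees grown by a fixed rule that ignores the data. Theorem 4 allows any number of members and any honest rule with convex cells. Hou and Fernández-Loría (2025) discuss the dependence that remains between individually honest trees as a source of variance. Algorithm 1 uses this dependence to cancel noise.

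Slicing small cubes perpendicular to the gradient is an idea from approximation theory. It approximates a $C^2$ function to order $N^{-2/(d+1)}$ with $N$ convex cells, and this order is optimal (Davydov, 2012; Davydov et al., 2019). Balancing it against $\sqrt{N/n}$ shows that the bound for $T=1$ in Theorem 4 is attained by a partition designed for $f$. Thus, for $d\ge3$, averaging doubles the best exponent of a single honest histogram.

Several other tools have known ancestors. Lemma 8 perturbs vertices as in the jiggling lemma of Thurston (1974), and Lemma 9 is an induction on scales. The dyadic transport in Proposition 14 is in the spirit of Ajtai et al. (1984). The product remainder behind (4) resembles the higher-order corrections of Robins et al. (2008). Lemma 15 is a change of measure in the style of Chapman and Robbins (1951), with an imaginary tilt that keeps the likelihood ratio bounded.

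## 4 Error Analysis

### 4.1 Bounding the Approximation Error

**Lemma 7.** There is a pilot with finitely many possible values such that $\|\tilde f\|_\infty\lesssim1$ and $[\tilde f]_r\lesssim b^{s-r}$. For every $f\in\mathcal F_s$, with probability at least $1-1/n$,
$$\|\tilde f-f\|_\infty\le n^{-\iota}\varepsilon.\tag{5}$$

In the rest of Sections 4.1 and 4.2 we condition on a pilot satisfying (5). The next three results show that the places where the pilot fails to be monotone cost little.

**Lemma 8.** Let $G$ be a nonconstant polynomial and let $\eta>0$. Then $\Sigma_0$ has a dissection into good and bad simplices with the following properties. The vertices of a good simplex can be ordered so that $\nabla G\cdot(\mathsf v_i-\mathsf v_{i-1})>0$ on the closed simplex for all $i$. The bad simplices have diameter at most $\eta$, and
$$\sum_{\Sigma\ \mathrm{bad}}\mu(\Sigma)^{1-\gamma/2}\big(\operatorname{osc}_\Sigma G+(\operatorname{diam}\Sigma)^2\big)^{1-\gamma}<\eta.\tag{6}$$

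**Lemma 9.** There are constants $c_*>0$, $\Lambda\ge1$ and a finite list of dissections of $\Sigma_0$, depending only on $d,r,\gamma$, with the following property. Put
$$\Phi(\Sigma)=\mu(\Sigma)^{1-\gamma/2}\big(M_\Sigma^{1-\gamma}+\Lambda L_\Sigma^{1-\gamma}\big).$$
For every $\Sigma$, the image under $\psi_\Sigma$ of one of these dissections satisfies
$$\sum_{\Sigma'\ \text{not monotone}}\Phi(\Sigma')\le\tfrac12\Phi(\Sigma).$$
Moreover, each $\Sigma'$ in this sum has $L_{\Sigma'}\le L_\Sigma$ and $\mu(\Sigma')\le\mu(\Sigma)/2$.

**Proposition 10.** The recursion of Section 2.3.2 stops, and all terminal simplices have volume at least $n^{-C}$. With $e_\Sigma=\max\{\varepsilon,\sigma_\Sigma,M_\Sigma^{1-\gamma}\sigma_\Sigma^\gamma\}$,
$$\sum_{\Sigma\ \mathrm{terminal}}\mu(\Sigma)e_\Sigma\lesssim\mathcal E:=\varepsilon+\sigma(1)^\gamma b^{(s-r)(1-\gamma)}.$$

On a refined simplex, $M_\Sigma h^4\asymp e_\Sigma$. Our aim there is therefore an error $\lessapprox h^4$ in local units.

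**Lemma 11.** The following hold in a refined simplex.

(i) The functions $g,w,\delta$ change by bounded factors over bounded distances in $y$. Moreover, $w\lesssim\exp(-|y|_\infty)$ and
$$h^2\lesssim\delta/\ell,\qquad wg\delta^2\lessapprox h^4,\qquad w\delta^{3/2}\lessapprox h^3.\tag{7}$$

(ii) Each level set in $\Omega_j$ is a graph over all of $u$-space, with bounded Lipschitz constant in $y$. Each stack has $y$-diameter $\lesssim1$, contains a $y$-ball of radius $\gtrsim1$, and has $z_+-z_-\asymp g$. The active stacks lie in $\{|y|\lesssim\ell\}$, so their number is $\lessapprox1$.

(iii) In an active stack, $\Delta\asymp g\delta$ and cut $l$ is a graph $z=z_l+O(\kappa\Delta)$ over its column. Each cell of a trunk has volume $\asymp v:=wh^{d-1}\delta$. The mean of $F$ on a cell of layer $l$ is $z_l+\Delta/2+O(\kappa\Delta)$. Across a horizontal move the means differ by $(1+o(1))\kappa\Delta$, in the direction given by the sign of the type.

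We now define the *target* $F^*$. Outside the trunks, $F^*=F$. On the cell of a brick $B$ in layer $l$, put $F^*=z_l+m_B$, where the constant $m_B$ is chosen so that $\int_BF^*=\int_BF$.

**Proposition 12.** On the trunks, $|F^*-F|\lesssim\Delta$. Moreover,
$$\int_\Sigma\big|\mathbb E_{\omega,\omega'}F^*-F\big|\lessapprox h^4.$$

### 4.2 Bounding the Estimation Error

**Proposition 13.** For fixed shifts and any fold, the expected $L_1$ distance between its histogram and $F$ over the spare cells is $\lessapprox h^4$.

The next result shows that, on the trunks, merging replaces the noisy counts by the target.

**Proposition 14.** The transfers $\varphi_k$ can be chosen so that, for fixed shifts, the following holds in all refined simplices with probability at least $1-1/n$. Every possible member satisfies $|f_t-F|\lesssim\Delta$ on the trunks. Its mean $\bar f$ over steps 2 and 3 of Algorithm 1 satisfies
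$$\int_{\mathrm{trunks}}|\bar f-F^*|\lessapprox h^4.$$

### 4.3 An Inequality for All Honest Ensembles

Let $\langle\cdot,\cdot\rangle$ denote the integral of a product. Let $\Pi$ be the operator that averages over the cells of $\pi_t$, where $t$ is uniform on $\{1,\dots,T\}$. Expectations involving $\Pi$ include this choice of $t$.

**Lemma 15.** Let $\hat f$ be honest, let $\phi:\mathcal X\to[0,1]$ be measurable, and let $0<\tau\le1$ satisfy $n\tau^2\int\phi^2f\le1$. Then
$$\frac\tau2\operatorname{Var}\phi(X_1)\le2\,\mathbb E|\langle\phi,\hat f-f\rangle|+4\,\mathbb E|\langle\phi,f-\Pi f\rangle|+4\tau\,\mathbb E\!\int\phi\,|\phi-\Pi\phi|\,f .$$

## 5 Proofs

### 5.1 Proofs Related to Section 4.1

**Proof of Lemma 7.** Extend $f$ to $\mathbb R^d$ with comparable norm, and convolve it with a smooth compactly supported kernel of order at least $s$ and bandwidth $b$. The result $f_b$ satisfies
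$$\|f_b-f\|_\infty\lesssim b^s,\qquad \|f_b\|_\infty\lesssim1,\qquad \|f_b\|_{C^r}\lesssim b^{s-r}.$$
The set of functions on $\mathcal X$ obeying the last two bounds contains a finite $b^s$-net for the supremum norm.

Project the empirical measure of the pilot sample onto piecewise polynomials of degree $\lceil s\rceil-1$ on cubes of side $1/\lceil1/b\rceil$. By Taylor's theorem and Bernstein's inequality, the supremum error is $\lesssim\ell b^s$ with probability at least $1-1/n$. Let $\tilde f$ be the element of the net closest to this projection. ∎

**Proof of Lemma 8.** We use two facts of real algebraic geometry (Bochnak et al., 1998, Chapter 9). A polynomial has finitely many critical values. A compact semialgebraic set is a finite disjoint union of smooth submanifolds, called strata, such that the frontier of each stratum is a union of strata of lower dimension.

*Step 1: removing the critical levels.* Collect the critical values of the restrictions of $G$ to the affine hulls of all faces of $\Sigma_0$, including $\Sigma_0$ itself. Let $Z\subset\Sigma_0$ be the set where $G$ takes one of these values. Then $\dim Z\le d-1$, and $G$ is locally constant on $Z$. Stratify $Z$.

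We partition $\Sigma_0$ into closed convex polytopes in stages $j=0,\dots,d-1$, marking some pieces at each stage. Suppose that the unmarked pieces avoid all strata of dimension below $j$. They then meet the $j$-dimensional strata in a compact set $Z_j$.

Cut the unmarked pieces by a grid of small side $\rho$. Only $O(\rho^{-j})$ cubes meet $Z_j$. In each of them, $Z_j$ lies strictly inside a tube of width $O(\rho^2)$ around a tangent $j$-plane, bounded by $2(d-j)$ hyperplanes. Cut the pieces in that cube by these hyperplanes, and mark those inside the tube. The unmarked pieces now avoid $Z_j$.

A newly marked piece has diameter $O(\rho)$ and volume $O(\rho^{2d-j})$. Since $\nabla G$ is normal to the stratum, $G$ oscillates by $O(\rho^2)$ on it. The number of marked pieces per cube and their numbers of facets are bounded independently of $\rho$. Triangulate them and declare the simplices bad. Their contribution to (6) is
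$$O\big(\rho^{-j+(2d-j)(1-\gamma/2)+2(1-\gamma)}\big).$$
The exponent is smallest at $j=d-1$, where it equals $4-(d+5)\gamma/2$. This is positive by (1). Choosing $\rho$ small at each stage makes the total less than $\eta/2$.

*Step 2: general position.* Let $E$ be the affine hull of a face of $\Sigma_0$, and consider hyperplanes $\{\nu_i\cdot x=\alpha_i\}$. The Lagrange equations for $G$ on their intersection with $E$ are
$$\nabla_EG(x)-\sum_i t_i\operatorname{proj}_E\nu_i=0,\qquad \nu_i\cdot x-\alpha_i=0.$$
At a solution with $\nabla_EG(x)\ne0$, some $t_i$ is nonzero. The left sides are then a submersion in the parameters $(\nu_i,\alpha_i)$. By the parametric transversality theorem, for almost every choice of hyperplanes all such critical points are nondegenerate.

In Step 1, perturb each hyperplane when it is introduced, using an absolutely continuous law on a neighbourhood too small to affect the estimates. The unmarked pieces avoid $Z$. Hence, almost surely, $G$ has only nondegenerate critical points on every closed face of positive dimension of every unmarked piece. Fix such an outcome.

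*Step 3: triangulating an unmarked piece.* Repeated edgewise subdivision of a fixed triangulation gives, for arbitrarily small $\rho$, triangulations whose simplices have diameter $O(\rho)$ and inradius $\gtrsim\rho$ (Edelsbrunner and Grayson, 2000). Their vertex degrees are bounded.

The *carrier* of a vertex is the smallest face of the piece that contains it. For a small constant $c$, moving each vertex by at most $c\rho$ within its carrier gives another triangulation. Indeed, the induced piecewise affine map differs from the identity by a map with Lipschitz constant below one, so it is injective. It sends each face into itself, so it is onto.

Call a vertex *stiff* if the gradient of $G$ along its carrier has norm at most $C_2\rho$. By Step 2, the number of stiff vertices stays bounded as $\rho\to0$.

Moving any other vertex changes its value of $G$ over an interval of length at least $(cC_2-C)\rho^2$. Given $C_1$, take $C_2$ large. We can then move these vertices one at a time so that the value at the moved vertex differs by at least $C_1\rho^2$ from the current values at all its neighbours.

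In the end, every edge $\mathsf v\mathsf v'$ of a simplex without stiff vertices has $|G(\mathsf v)-G(\mathsf v')|\ge C_1\rho^2$. On that simplex,
$$\nabla G\cdot(\mathsf v-\mathsf v')=G(\mathsf v)-G(\mathsf v')+O(\rho^2).$$
For large $C_1$, ordering the vertices by their values shows that the simplex is good. The boundedly many other simplices are declared bad. Their contribution to (6) tends to zero with $\rho$. ∎

**Proof of Lemma 9.** If $\Sigma'=\psi_\Sigma(\Sigma'')$, the chain rule gives
$$L_{\Sigma'}\le C_0(\operatorname{diam}\Sigma'')^rL_\Sigma,\qquad C_0=C_0(d,r).\tag{8}$$

Modulo constants, the polynomials of degree less than $r$ with oscillation one on $\Sigma_0$ form a compact set. Apply Lemma 8 to each of them, with a small $\eta=\eta(d,r,\gamma)$. The conclusions persist in a $C^1$-neighbourhood of the polynomial, with a positive lower bound for the directional derivatives on the good simplices. Choose finitely many of these neighbourhoods that cover the compact set. By Taylor's theorem, there is $c_1>0$ such that every $G$ with oscillation one and $[G]_r\le c_1$ belongs to one of them.

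Suppose that $M_\Sigma>0$ and $L_\Sigma\le c_1M_\Sigma$. Use the dissection associated with $G=\tilde f\circ\psi_\Sigma/M_\Sigma$. A good child has directional derivatives $\gtrsim M_\Sigma$, hence $M_{\Sigma'}\asymp M_\Sigma\gtrsim L_{\Sigma'}$. It is therefore monotone if $c_*$ is small. By (6) and (8), summing over the bad children reduces each of the two terms of $\Phi$ by a factor of at least two, whatever $\Lambda$ is.

Otherwise $M_\Sigma\le L_\Sigma/c_1$. Use the dissection of $\Sigma_0$ into $m^d$ copies of $\Sigma_0/m$. Then
$$\sum_{\Sigma'}\Phi(\Sigma')\le m^{d\gamma/2}\big(c_1^{\gamma-1}+C\Lambda m^{-r(1-\gamma)}\big)\mu(\Sigma)^{1-\gamma/2}L_\Sigma^{1-\gamma}.$$
By (1), this is at most $\Phi(\Sigma)/2$ if we take first $m$ and then $\Lambda$ large.

In both cases the children that are not monotone have small diameter relative to $\Sigma$. This gives the last assertion. ∎

**Proof of Proposition 10.** Along a chain of nonterminal simplices, $M_\Sigma+L_\Sigma$ does not increase and the volume is at least halved at each step. Such simplices satisfy $\sigma_\Sigma<M_\Sigma+L_\Sigma\lesssim b^{s-r}$, so their volumes are at least $n^{-C}$. Because the list of dissections is finite, a parent has boundedly many children, each of comparable volume. This proves the first assertion.

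If $\Sigma'$ is a terminal child of $\Sigma$, then $\sigma_{\Sigma'}\asymp\sigma_\Sigma<M_\Sigma+L_\Sigma$. Hence
$$\mu(\Sigma')\max\{\sigma_{\Sigma'},M_{\Sigma'}^{1-\gamma}\sigma_{\Sigma'}^\gamma\}\lesssim\mu(\Sigma)(M_\Sigma+L_\Sigma)^{1-\gamma}\sigma_\Sigma^\gamma\le\sigma(1)^\gamma\Phi(\Sigma).$$
By Lemma 9, the sum of $\Phi$ over all nonterminal simplices is at most twice its sum over the initial ones, which is $\lesssim b^{(s-r)(1-\gamma)}$. An initial simplex that is terminal contributes $\lesssim\varepsilon+\sigma(1)^\gamma$. ∎

**Proof of Lemma 11.** *(i)* Since $\lambda_i$ is proportional to $\exp(y_1+\dots+y_i)$, all derivatives of positive order of $\log\lambda_i$ are bounded. This gives the first claim. The smallest $\lambda_i$ is at most $\exp(-|y|_\infty)$, which gives the second. All $\lambda_i$ except the largest are $\lesssim g$, so $w\lesssim g^2\le1$. The inequalities (7) follow by substituting the definition of $\delta$.

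*(ii)* By Definition 2, $F$ has oscillation one and bounded $[F]_r$. Comparison with a Taylor polynomial shows that its $x$-derivatives of orders one to four are bounded. Direct differentiation gives
$$\frac{\partial x}{\partial y_j}=\sum_{i<j\le l}\lambda_i\lambda_l(\mathsf v_l-\mathsf v_i).$$
Thus the $y$-derivatives of $x$ and $F$ of orders one to four are $O(g)$. By monotonicity,
$$\partial_{y_j}F\asymp\lambda_{<j}\lambda_{\ge j},\qquad\text{where }\lambda_{<j}=\sum_{i<j}\lambda_i=1-\lambda_{\ge j}.$$

We claim that $\partial_{y_j}F\asymp g$ on $\Omega_j$. Suppose that $\lambda_{<j}\ge1/2$. Integrating $\nabla F$ from $\mathsf v_{j-1}$ to $x$ gives
$$0<F(x)-F(\mathsf v_{j-1})\le-c\lambda_{<j-1}+C\lambda_{\ge j}.$$
Hence $g\lesssim1-\lambda_{j-1}\lesssim\lambda_{\ge j}$, as required. If $\lambda_{\ge j}\ge1/2$, compare with $\mathsf v_j$ instead.

A $y_j$-line starts on the face spanned by $\mathsf v_0,\dots,\mathsf v_{j-1}$, where $F\le F(\mathsf v_{j-1})$. It ends on the opposite face, where $F\ge F(\mathsf v_j)$. So it crosses every level of $\Omega_j$ exactly once, and it spends a length $\gtrsim1$ in the band. The level graphs have slope $|\nabla_uF|/\partial_{y_j}F\lesssim1$. The claims about the shape of a stack follow. In an active stack $g^2w\ge h^6\gtrsim1/n$, so $|y|\lesssim\ell$.

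We record a consequence for later use. In $\Omega_j$, within bounded distance of a stack, the change of coordinates between $y$ and $(u,z/g)$ has bounded derivatives of orders one to four in both directions. If $W$ is the volume density in the new coordinates, then $\log W$ has bounded first and second derivatives.

*(iii)* In an active stack, (7) gives $h+\delta\lesssim1/\ell$ and $g(h+\delta)^2\lesssim\Delta/\ell=\kappa^2\Delta$.

Let $q=(u_q,z_q)$. In the coordinates $(u,z/g)$, the function $F_q/g$ has bounded derivatives of orders one to four, and it agrees with $z/g$ to first order at $q$. By the implicit function theorem, the plane $F_q=z_q$ is locally the graph
$$z=z_q+Q_q(u-u_q)+K_q(u-u_q)+O(g|u-u_q|^4),$$
where $Q_q$ is a quadratic form and $K_q$ is a cubic form. Their coefficients are smooth functions of the derivatives of $F_q/g$ at $q$ up to orders two and three, respectively. Hence, as functions of $(u_q,z_q/g)$, the form $Q_q/g$ is bounded in $C^2$ and $K_q/g$ is bounded in $C^1$.

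We have $N_q=(1-\exp(y_i(q)-y_i))\lambda_i/\lambda_i(q)$. So $|N_q|/h\le1+o(1)$ on the domino at levels $z_l+O(\Delta)$. On each $y_j$-line of the domino, the difference of the two sides of (3) therefore changes sign between the levels $z_l\pm2\kappa\Delta$. The line is straight, so this zero is unique.

Expanding in $z$ shows that cut $l$ is the graph $z=z_l+\zeta_l(u)$, where
$$\zeta_l(u)=Q_q(u-u_q)+K_q(u-u_q)\pm\kappa\Delta\,\nu_q(u)+O(g\delta^2)\tag{9}$$
and
$$\nu_q(u)=\frac{N_q(u,z_q)}{h\,\partial_zF_q(u,z_q)}=\frac{y_i-y_i(q)}h+O(h).$$
In particular, $\zeta_l=\pm\kappa\Delta(y_i-y_i(q))/h+O(\kappa^2\Delta)$.

The density $W$ varies by a factor $1+O(\kappa^2)$ over a cell. This gives the stated volumes and means. In an even layer both cuts have the same type, so the two cells of a horizontal move have means $z_l+\Delta/2\pm\kappa\Delta/2+O(\kappa^2\Delta)$. ∎

**Proof of Proposition 12.** The first claim follows from Lemma 11(iii). For the second, we average over $\omega'$ and then over $\omega$.

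*Step 1: the vertical shift.* Fix $\omega$. Take a point $(u,z)$ of an active stack with $z$ at distance at least $5p\Delta$ from $z_\pm$. It lies in a trunk for every $\omega'$.

We first freeze the geometry at level $z$. For the cuts near $z$, drop the remainder in (9) and evaluate the other terms with $z_q=z$. Also replace $W$ by its values at level $z$. This moves each cut by $O(g\delta^2)$, because $Q_q/g$, $K_q/g$ and $\nu_q$ change by $O(\delta)$. It changes $W$ by a factor $1+O(\delta)$. Hence $m_B$ changes by $O(g\delta^2)$. The layer containing our point changes with probability $O(\delta)$, and in that case $F^*$ changes by $O(\Delta)$. So freezing changes $\mathbb E_{\omega'}F^*(u,z)$ by $O(g\delta^2)$.

The frozen $\zeta_l$ do not depend on $\omega'$ and have period $p$ in $l$. Let $\bar\zeta$ be their average over a period. On the line over $u$, the mean over one period of the level minus the value $z_l$ of its layer is
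$$\frac1{p\Delta}\sum_{l=0}^{p-1}\frac{(\Delta+\zeta_{l+1}(u))^2-\zeta_l(u)^2}2=\frac\Delta2+\bar\zeta(u).$$
This computes $z-\mathbb E_{\omega'}z_l$ at our point. A frozen brick has constant height $p\Delta$, so the same identity gives $m_B=\Delta/2+\langle\bar\zeta\rangle_W$, where $\langle\cdot\rangle_W$ is the $W$-weighted mean over the base of the column. Therefore
$$\mathbb E_{\omega'}F^*(u,z)-z=\langle\bar\zeta\rangle_W-\bar\zeta(u)+O(g\delta^2).\tag{10}$$

*Step 2: parity.* Let $c$ be the centre of the base of the column, and write $u=c+h\xi$ with $\xi\in[-\frac12,\frac12]^{d-1}$. The tilts cancel in $\bar\zeta$, since both signs occur equally often. The domino centres are $c+h\xi'$, where $\xi'$ runs equally often over the vectors $\pm\mathbf e_i/2$. Hence
$$\bar\zeta(c+h\xi)=h^2E_c(\xi)+h^3H_c(\xi)+O(gh^4),$$
where, with all forms taken at level $z$,
$$E_c(\xi)=\operatorname*{avg}_{\xi'}Q_c(\xi-\xi'),\qquad H_c(\xi)=\operatorname*{avg}_{\xi'}\big[(\xi'\cdot\nabla_cQ_c)(\xi-\xi')+K_c(\xi-\xi')\big].$$
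The function $E_c$ is even in $\xi$, with $C^2$ norm $O(g)$ in $c$. The function $H_c$ is odd in $\xi$, with $C^1$ norm $O(g)$ in $c$.

The normalized weight is $1+h\cdot(\text{linear in }\xi)+O(h^2)$. By parity, $\langle\bar\zeta\rangle_W=h^2\int E_c+O(gh^4)$. Put $E_c^0=E_c-\int E_c$. The right side of (10) then equals $R_\omega+O(g\delta^2)$, where
$$R_\omega(u,z)=-h^2E^0_c(\xi)-h^3H_c(\xi).$$
This formula defines $R_\omega$ on every band, without reference to stacks, and $|R_\omega|\lesssim gh^2$.

The points excluded in Step 1 have volume $\lesssim w\delta$ in an active stack, and the error there is $O(g\delta)$. So each active stack contributes $\lesssim wg\delta^2$ to $\int|\mathbb E_{\omega'}F^*-F-R_\omega|$. An inactive stack has $\delta>1/\ell$ and contributes $\lesssim wg\lessapprox wg\delta^2$. The region $|y|_\infty>\ell^2$ is negligible, and only $\lessapprox1$ stacks meet its complement. By (7),
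$$\int_\Sigma|\mathbb E_{\omega'}F^*-F-R_\omega|\lessapprox h^4\quad\text{for every }\omega.$$

*Step 3: the horizontal shift.* For fixed $(u,z)$, the vector $\xi$ is uniform and $c=u-h\xi$. Thus
$$-R_\omega=h^2E_u^0(\xi)+h^3\big[H_u(\xi)-\xi\cdot\nabla_uE^0_u(\xi)\big]+O(gh^4).$$
The first term has mean zero and the bracket is odd in $\xi$. So $|\mathbb E_\omega R_\omega|\lesssim gh^4$, which completes the proof. ∎

### 5.2 Proofs Related to Section 4.2

**Proof of Proposition 13.** The pilot error contributes at most $h^4$, by (2) and (5). By the binomial variance bound and Cauchy–Schwarz, $N$ cells of total volume $v'$ contribute expected sampling error $\lesssim\varsigma\sqrt{Nv'}$. We bound this error, and the oscillation of $F$ on the cells, region by region.

The boxes that are unbounded in $y$ number $\lessapprox h^{-d}$, and their total volume is smaller than any power of $n$. They are negligible. The other boxes lie in $\lessapprox1$ unit cubes $Y$ of the grid $\omega+\mathbb Z^d$. By Lemma 11(ii), each $Y$ meets $O(1)$ stacks. So each box contains $O(1)$ spare cells.

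Suppose that $Y$ meets an inactive stack. Then $\delta\gtrsim1/\ell$ on $Y$, and (7) gives $wg\lessapprox h^4$ and $w\lessapprox h^3$. The oscillation contributes $\lesssim wg$. The sampling error is $\lesssim\varsigma\sqrt{wh^{-d}}\lessapprox h^4$ by (2).

Suppose instead that all stacks meeting $Y$ are active. Then, on the spare part of $Y$, the value of $F$ is within $O(\Delta)$ of one of $O(1)$ end levels. Spare cells are connected, so $F$ oscillates by $O(\Delta)$ on each of them. Their total volume is $\lesssim w\delta$, which gives a contribution $\lesssim wg\delta^2\lessapprox h^4$.

In this case the spare part lies within $y$-distance $O(\delta)$ of $O(1)$ Lipschitz graphs. It therefore meets $\lesssim(h+\delta)h^{-d}$ boxes. By (2) and (7), the square of the expected sampling error is
$$\lesssim h^5w\delta(h+\delta)\lessapprox h^8\delta^{-1/2}(h+\delta)\lesssim h^8 .\qquad∎$$

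**Proof of Proposition 14.** *Step 1: concentration.* The bricks of an active stack form a lattice box with horizontal side $1/h$ and height $J$. For $1\le2^i\le J$, divide it into dyadic *groups* of height $2^i$ and horizontal side $\min\{2^i,1/h\}$. A group has volume comparable to $v_i=v2^i\min\{2^i,1/h\}^{d-1}$. We claim that
$$2^i\big(h^4+\varsigma v_i^{-1/2}\big)\lesssim\Delta.\tag{11}$$

The definition of $\delta$ and (2) give
$$\Delta^2v\asymp g^2w\delta^3h^{d-1}\ge h^{d+5}\ge\varsigma^2,\qquad \Delta/J\asymp g\delta^2\gtrsim h^4w^{-1/2}.$$
The second bound controls $2^ih^4$. If $2^i\le1/h$, then $2^iv_i^{-1/2}\le v^{-1/2}$ because $d\ge2$, and the first bound applies. If $2^i>1/h$, then $2^iv_i^{-1/2}\lesssim Jw^{-1/2}$, and the second bound applies since $\varsigma\le h^4$. This proves (11).

In the original units, consider the event that
$$|\mathrm D_k(S)-\mathrm P(S)|\le n^{-\iota}\sigma(\mu(S))\,\mu(S)$$
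for every fold $k$ and every cell of a trunk or group $S$. By (11), $\sigma(\mu(S))\lesssim1$, so $n\mu(S)\gtrsim n^{4\iota}$. There are polynomially many such sets. Bernstein's inequality shows that the event has probability at least $1-1/n$. All estimates below are made on this event, in local units.

Put $\rho_k(S)=\int_SF-\mathrm D_k(S)$. By (5) and (11),
$$|\rho_k(S)|\lesssim2^{-i}n^{-\iota}\Delta\,\mu(S)\tag{12}$$
for groups of order $i$, and with $i=0$ for single cells. The bound $|f_t-F|\lesssim\Delta$ follows.

By Lemma 11(iii), $a_k\asymp\Delta v$ on vertical moves and $a_k\asymp\kappa\Delta v$ on horizontal moves. Moreover, for all folds $k,k'$,
$$|1-a_{k'}/a_k|\lesssim n^{-\iota}/\kappa.\tag{13}$$

*Step 2: the desired transfers.* A *flow* $\varphi$ assigns a real number to each move. Write $\operatorname{in}\varphi(A)$ for its net inflow into the cell $A$. We construct $\varphi_k$ so that
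$$\mathrm D_k(A)+\tfrac13\operatorname{in}\varphi_k(A)=\int_AF^*\tag{14}$$for all cells $A$ outside the top and bottom bricks. It is the sum of four flows, in which $c$ is a small constant.

(a) Put $c\Delta v$ on every vertical move. The net inflow vanishes except at the ends of the trunks.

(b) Two horizontally adjacent bricks are joined by two horizontal moves with opposite directions, one for each sign. Close them into a cycle with vertical moves, and circulate $c\kappa\Delta v$ in the direction of the horizontal moves. The net inflow is zero.

(c) The numbers $3\int_A(F^*-F)$ are $O(\kappa\Delta v)$ and sum to zero in each brick. Their partial sums give a vertical flow of size $O(\kappa\Delta v)$ with these net inflows.

(d) The last flow has net inflow $3\rho_k$ outside the top bricks. A vertical flow of size $O(n^{-\iota}\Delta v)$ first gathers the demand of each brick in its lowest cell. The lowest cells of adjacent bricks are joined by paths of bounded length, with each move on boundedly many paths. It therefore suffices to construct a flow on the lattice of bricks.

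Let $\rho^{(i)}$ be the demand per brick, averaged over groups of order $i$. By (12), $|\rho^{(i)}|\lesssim2^{-i}n^{-\iota}\Delta v$.

On a lattice box with sides at most $m$, any function with sum zero and modulus at most $\alpha$ is the net inflow of a flow bounded by $2m\alpha$. To see this, average out one coordinate at a time and take partial sums along that coordinate. Apply this fact to $\rho^{(i)}-\rho^{(i+1)}$ in each group of order $i+1$. Supply the final term $\rho^{(\log_2J)}$ vertically from the top bricks. Each of these $O(\ell)$ flows is $O(n^{-\iota}\Delta v)$, so their sum is $o(\kappa\Delta v)$.

This construction defines $\varphi_k$ for all data, uses no fold other than $k$, and gives (14). On our event, $\varphi_k=(1+o(1))c\Delta v$ on vertical moves and $\varphi_k=(1+o(1))c\kappa\Delta v$ on horizontal moves. For small $c$, it follows that
$$c'\le\varphi_k/a_k\le\tfrac12$$
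with a constant $c'>0$. By (13), formula (4) gives $\theta_k=\varphi_{k-1}/a_{k-1}+o(1)$. So no truncation occurs.

*Step 3: cancellation.* Group the terms of (4) by the index of $\varphi$. On each move, the sum telescopes:
$$\sum_k\theta_ka_k=\sum_k\varphi_k\sum_{m=1}^{V-1}\frac{a_{k+m}}{a_k}\prod_{i=1}^{m-1}\Big(1-\frac{a_{k+i}}{a_k}\Big)=\sum_k\varphi_k\Big[1-\prod_{i=1}^{V-1}\Big(1-\frac{a_{k+i}}{a_k}\Big)\Big].$$
By (13) and the choice of $V$, the last product has modulus at most $1/n$.

The function $\bar f$ is constant on each cell $A$, and
$$\int_A\bar f=\frac1V\sum_k\Big[\mathrm D_k(A)+\tfrac13\operatorname{in}(\theta_ka_k)(A)\Big].$$
By (14), $\bar f=F^*+O(\Delta/n)$ outside the top and bottom bricks. Those bricks have volume $\lesssim w\delta$, and the error on them is $O(\Delta)$. Since $1/n\lesssim\delta$, each active stack contributes $\lesssim wg\delta^2\lessapprox h^4$. ∎

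### 5.3 Proofs Related to Section 4.3

**Proof of Lemma 15.** Put
$$\chi=\mathbb Ee^{\mathrm i\tau\phi(X_1)},\qquad f^\tau=\frac{fe^{\mathrm i\tau\phi}}\chi,\qquad \mathcal W=\prod_{m=1}^n\frac{e^{\mathrm i\tau\phi(X_m)}}\chi .$$
Then $1\ge|\chi|\ge\operatorname{Re}\chi\ge1-1/(2n)$. So $|\mathcal W|\le2$ and $\mathbb E\mathcal W=1$.

The quantity $\langle\phi,f_t\rangle$ is the average of $(\Pi\phi)(X_m)$ over $m\in I_t$. By honesty, we may integrate these observations with $\Pi$ held fixed. This gives
$$\mathbb E[\mathcal W\langle\phi,\hat f\rangle]=\mathbb E[\mathcal W\langle\Pi\phi,f^\tau\rangle],$$
and hence
$$\langle\phi,f^\tau-f\rangle=\mathbb E[\mathcal W\langle\phi,\hat f-f\rangle]+\mathbb E[\mathcal W\langle\phi-\Pi\phi,f^\tau\rangle].$$
The modulus of the left side is at least
$$\operatorname{Cov}\big(\phi(X_1),\sin\tau\phi(X_1)\big)\ge\tau\cos(1)\operatorname{Var}\phi(X_1)\ge\tfrac\tau2\operatorname{Var}\phi(X_1).$$
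Finally, $\Pi$ is self-adjoint and $|e^{\mathrm i\tau\phi}-1|\le\tau\phi$, so
$$|\langle\phi-\Pi\phi,f^\tau\rangle|\le2|\langle\phi,f-\Pi f\rangle|+2\tau\int\phi|\phi-\Pi\phi|f .\qquad∎$$

### 5.4 Proofs Related to Section 3

**Proof of Theorem 3.** The loss is at most two, so failure of (5) contributes at most $2/n$. Fix a pilot satisfying (5).

For the analysis, define a modified member $f_t^\circ$, in the original units. Outside the trunks it equals $\tilde f$. On the trunks it equals $f_t$ if the event of Proposition 14 holds for its shifts, and $M_\Sigma F^*$ otherwise.

A terminal simplex that is not refined has $M_\Sigma\le e_\Sigma$. It contributes $\lesssim\mu(\Sigma)e_\Sigma$ to $\mathbb E\|f_t-\tilde f\|_1$. By Propositions 10, 13 and 14,
$$\mathbb E\|f_t-f_t^\circ\|_1\lessapprox\mathcal E+1/n .$$

Given the data, the $f_t^\circ$ are independent with a common mean $m^\circ$. Propositions 10, 12 and 14 give $\|m^\circ-\tilde f\|_1\lessapprox\mathcal E$.

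In a refined simplex, $|f_t^\circ-\tilde f|\lesssim M_\Sigma g\delta$, and this difference vanishes unless $|y|\lesssim\ell$. The conditional standard deviation of $T^{-1}\sum_tf_t^\circ$ is therefore
$$\lesssim M_\Sigma g\delta/\sqrt T\le M_\Sigma g(\delta^2+1/T)$$
in that region, and zero elsewhere. Integrate using (7), sum over the simplices, and add the pilot error. We obtain
$$\mathbb E\|\hat f-f\|_1\lessapprox\mathcal E+1/T+1/n .$$

Since $n^{-1/2}=b^{s+d/2}$,
$$\mathcal E=n^{2\iota}b^s+n^{2\iota\gamma}b^{\,s+d\gamma/2-r(1-\gamma)}.$$
As $\gamma$ increases to $2r/(2r+d)$, the last exponent of $b$ tends to $s$. Also $b^s=n^{-\beta}$. Choosing $\gamma$ close to its upper limit and $\iota$ small proves the theorem. ∎

**Proof of Theorem 4.** Write $\mathcal R=\mathbb E\|\hat f-f\|_1$ and $\mathcal A=\mathbb E\|f-\Pi f\|_1$. By honesty $\mathbb E\hat f=\mathbb E\Pi f$, and $\Pi$ is an orthogonal projection. Hence
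$$\mathcal A^2\le\mathbb E\|f-\Pi f\|_2^2=\mathbb E\langle f,f-\hat f\rangle\le\|f\|_\infty\mathcal R.\tag{15}$$

Choose a closed cube $U^+$ on which the Hessian is definite and one partial derivative of $f$ does not vanish. Let $U$ be a smaller concentric cube. Then $\mathrm P(U)>0$.

*Cell diameters.* Let $A$ be a convex cell meeting $U$. Shrinking $A$ by a fixed factor about a point of $A\cap U$ gives a convex set $A'\subset A\cap U^+$. Take $x',x''\in A'$ with $|x'-x''|\gtrsim\operatorname{diam}A$. For every $x\in A'$,
$$\Big|f\Big(\frac{x+x'}2\Big)+f\Big(\frac{x+x''}2\Big)-2f\Big(\frac{2x+x'+x''}4\Big)\Big|\gtrsim(\operatorname{diam}A)^2 .$$
All three points lie in $A$, so we may replace $f$ by $f-\Pi f$. Integrate over $x\in A'$ and sum over the cells. With $A(x)$ the cell containing $x$, this gives
$$\int_U(\operatorname{diam}A(x))^2\,dx\lesssim\|f-\Pi f\|_1.\tag{16}$$

*Test sets.* Put $h=n^{-1/(d+5)}$. Take a uniformly shifted grid of side $h$ in $\mathbb R^d$ and a uniformly shifted grid of step $h^2$ in $\mathbb R$. A *block* is the intersection of a grid cube contained in $U$ with the preimage under $f$ of a grid interval. Each block $B$ has $\mathrm P(B)\lesssim h^{d+1}$, and $\sum_B\mathrm P(B)\gtrsim1$.

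Lemma 15 thus applies to every $\phi=\mathbf 1_B$ with $\tau=ch^2$, for a small constant $c$. Summing over the blocks gives
$$h^2\lesssim\mathcal R+\mathcal A+h^2\,\mathbb E\sum_B\int_B(1-\Pi\mathbf 1_B)f .$$

Draw $X$ from $f$, and draw $Y$ uniformly from $A(X)$. The last sum is the probability that $X$ lies in a block and $Y$ lies outside that block. Its average over the two shifts is
$$\lesssim\mathbb E\Big[\mathbf 1_U(X)\Big(\frac{|X-Y|}h+\frac{|f(X)-f(Y)|}{h^2}\Big)\Big]\lesssim\frac{\sqrt{\mathcal A}}h+\frac{\mathcal A}{h^2},$$
by (16). Thus $h^2\lesssim\mathcal R+\mathcal A+h\sqrt{\mathcal A}$, which implies
$$\mathcal R+\mathcal A\gtrsim h^2.$$
By (15) and $\mathcal R\le2$, we obtain $\mathcal R\gtrsim h^4$. If $T=1$, conditional Jensen's inequality gives $\mathcal A\le\mathcal R$, and so $\mathcal R\gtrsim h^2$. ∎

**Proof of Corollary 5.** The upper bound is Theorem 3. Every estimator has worst-case $L_1$ risk $\gtrsim n^{-s/(2s+d)}$ over $\mathcal F_s$; this is the classical minimax bound (see Yang and Barron, 1999). For small $c>0$, the density $1+c(|x|^2-d/3)$ belongs to $\mathcal F_s$. Applying Theorem 4 to it gives the other lower bound. ∎

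**Proof of Theorem 6.** Put $\mathcal R=\mathbb E\|\hat f-f\|_\infty$, $h=n^{-1/(d+4)}$ and
$$\phi=\big(1-(\max f-f)/h^2\big)_+ .$$
The assumptions give $\int\phi\asymp\int\phi^2\asymp\operatorname{Var}\phi(X_1)\asymp h^d$. For all $x,x'$,
$$(\phi(x)-\phi(x'))(f(x)-f(x'))\ge h^2(\phi(x)-\phi(x'))^2 .$$
Averaging within each cell gives
$$\langle\phi,f-\Pi f\rangle\ge h^2\|\phi-\Pi\phi\|_2^2\ge0 .$$
By honesty, the left side has expectation $\mathbb E\langle\phi,f-\hat f\rangle\lesssim\mathcal Rh^d$. Apply Lemma 15 with $\tau=ch^2$, and bound its last term by Cauchy–Schwarz. This yields
$$h^{d+2}\lesssim h^d\big(\mathcal R+h\sqrt{\mathcal R}\big),$$
so $\mathcal R\gtrsim h^2$. ∎

## 6 Conclusion

Honest averages of histograms with convex cells have optimal $L_1$ exponent $\min\{s/(2s+d),4/(d+5)\}$. Under this loss, the limit of smoothness two in earlier results can be passed by choosing the partitions from the data. Under the supremum norm it cannot be passed by any honest ensemble.

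Algorithm 1 serves to establish the rate. It requires $s$ and $c_L$, its constants come from a compactness argument, and we make no claim about its practical performance. We do not know whether the factor $n^{o(1)}$ can be removed, or whether a greedy splitting rule can attain the same exponent.

## References

M. Ajtai, J. Komlós and G. Tusnády (1984). On optimal matchings. *Combinatorica* 4.

S. Arlot and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.

S. Athey and G. Imbens (2016). Recursive partitioning for heterogeneous causal effects. *PNAS* 113.

J. Bochnak, M. Coste and M.-F. Roy (1998). *Real Algebraic Geometry*. Springer.

M. D. Cattaneo, J. M. Klusowski and W. G. Underwood (2023). Inference with Mondrian random forests. arXiv:2310.09702.

D. G. Chapman and H. Robbins (1951). Minimum variance estimation without regularity assumptions. *Ann. Math. Statist.* 22.

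O. Davydov (2012). Approximation by piecewise constants on convex partitions. *J. Approx. Theory* 164.

O. Davydov, O. Kozynenko and D. Skorokhodov (2019). Optimal approximation order of piecewise constants on convex partitions. arXiv:1904.09005.

H. Edelsbrunner and D. R. Grayson (2000). Edgewise subdivision of a simplex. *Discrete Comput. Geom.* 24.

H. Hang (2019). Histogram transform ensembles for density estimation. arXiv:1911.11581.

Y. Hou and C. Fernández-Loría (2025). Honesty in causal forests: when it helps and when it hurts. arXiv:2506.13107.

E. López-Rubio (2014). A histogram transform for probability density function estimation. *IEEE Trans. Pattern Anal. Mach. Intell.* 36.

N. Mahler (2026). Refit or average? Joint and separate ridge fits on the same randomly grown trees. arXiv:2612.48316.

J. Mourtada, S. Gaïffas and E. Scornet (2020). Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.* 48.

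E. O'Reilly (2024). Statistical advantages of oblique randomized decision trees and forests. arXiv:2407.02458.

E. O'Reilly and N. M. Tran (2021). Minimax rates for high-dimensional random tessellation forests. arXiv:2109.10541.

T. Randrianarisoa (2020). Smoothing and adaptation of shifted Pólya tree ensembles. arXiv:2010.12299.

J. Robins, L. Li, E. Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

D. W. Scott (1985). Averaged shifted histograms: effective nonparametric density estimators in several dimensions. *Ann. Statist.* 13.

Y. S. Tan, A. Agarwal and B. Yu (2021). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.

W. Thurston (1974). The theory of foliations of codimension greater than one. *Comment. Math. Helv.* 49.

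S. Wager and S. Athey (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113.

Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.
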